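# Causal Dantzig without additivity: polynomial-time inference with hidden variables under arbitrary interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal Dantzig estimates direct causal effects from few environments, in polynomial time and under arbitrary hidden confounding. It requires the interventions to be additive. We show that this requirement can be dropped. In a linear structural equation model with $p$ covariates, possibly cyclic, let each environment replace the equations of an unknown set of at most $p/2$ covariates by arbitrary unknown mechanisms. For a generic noise distribution, the causal coefficients then solve an explicit linear system. For non-degenerate interventions they are identifiable if and only if every covariate is targeted at least once, exactly as in the additive case. Four environments and third moments suffice for every $p\ge5$. We derive asymptotic confidence intervals and a finite-sample bound. With at most $p/5$ targets per environment, a small random perturbation of any regular noise distribution makes sample size and running time polynomial. Without genericity the problem is NP-hard under randomized reductions, even when the coefficients are identifiable. For soft linear interventions that add Gaussian noise, two environments suffice and all covariates may be targeted at once.

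## 1 Introduction

Hidden confounders prevent the identification of causal effects from a single distribution. Data from several environments can help, because the equation of a response $Y$ stays the same as long as $Y$ is not intervened on. Invariant causal prediction (Peters et al., 2016) uses this fact under arbitrary interventions on the covariates, but needs an exhaustive search. Instrumental variable regression on the environment labels is fast, but needs more environments than covariates.

The causal Dantzig of Rothenhäusler, Bühlmann and Meinshausen (2019) avoids both costs. It assumes that an intervention adds a shift that is uncorrelated with the noise of the system. This assumption has two consequences:

(i) It excludes the most common interventions. Randomizing a variable, knocking it out or changing its response to its parents all produce shifts that depend on the state of the system. The causal Dantzig is then inconsistent in general.

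(ii) It is what makes the estimating equations linear. Without it, only the distribution of the residual is invariant. This gives nonlinear equations, which are hard to solve in the worst case.

Additivity thus appears to be the price of fast inference from few environments. We show that for generic noise it is not. Split the covariates into three groups of nearly equal size and intervene on one group per environment, in any non-degenerate way. The graph, the groups and the new mechanisms are all unknown. The causal coefficients can then be computed by linear algebra from the second and third moments of these three environments and an observational one.

The method rests on the null space of the difference of two Gram matrices. If fewer than half of the variables are targeted, this null space is non-trivial. Generically it consists of linear combinations that the intervention leaves untouched. These combinations behave like pre-treatment covariates, and their interactions with the environment supply enough instruments to remove the non-additive part of the intervention.

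### 1.1 Setting and notation

Let $d=p+1$ and $Z=(X_1,\dots,X_p,Y)^\top$. In the observational environment,
$$Z^0=AZ^0+\eta ,$$
where $A$ has zero diagonal and $\mathrm{Id}-A$ is invertible. Cycles are allowed, and $Y$ may have children. The components of $\eta$ may be arbitrarily dependent, which accounts for hidden variables. We assume that $\mathrm{Cov}(\eta)$ is positive definite.

Put $B=(\mathrm{Id}-A)^{-1}$ and let $a_l^\top$ be the $l$-th row of $\mathrm{Id}-A$. Write $v(\beta)=(-\beta^\top,1)^\top$. The causal coefficient $\beta^0\in\mathbb R^p$ is defined by $a_d=v(\beta^0)$. Norms are Euclidean for vectors and Frobenius for matrices and tensors, unless marked otherwise.

### 1.2 Relation to other work

Methods that combine hidden confounding with efficient computation have largely kept the additive model (Rothenhäusler et al., 2015; Wang et al., 2024). Long et al. (2023) combine its moment equations with those of instrumental variables. For general interventions, Gu et al. (2025) show that finding an invariant model is NP-hard. Zhang et al. (2026) use mixed-integer programming, and return to noise interventions when hidden variables are present. Saengkyongam et al. (2022) identify effects from the full independence of residual and instrument, through a non-convex criterion. Hyttinen et al. (2012) treat randomized interventions with known targets. Kivva et al. (2025) use higher moments for one treatment and one changed parameter. We know of no earlier polynomial-time method for arbitrary interventions, unknown targets and unrestricted confounding that needs only a bounded number of environments.

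Several ingredients have precedents.

- Interactions of a treatment with *observed* baseline covariates are established instruments (Small, 2012). Here the covariates are constructed from the data.
- Recovering a subspace of half the dimension on which quadratic forms vanish is the task in the attack of Kipnis and Shamir (1998) on oil-and-vinegar signatures.
- Section 4.3 is a smoothed analysis (Spielman and Teng, 2004), with a random reweighting in the spirit of Jeong and Rothenhäusler (2022).
- Theorem 3 uses equivariant matrices, as in invariant coordinate selection (Tyler et al., 2009).
- Proposition 4 uses a two-fold ambiguity from which Li (2026) also derives a hardness result. Proposition 5 intersects column spaces, as Lee et al. (2026) do for interventions that set variables to zero.

### 1.3 Overview

Section 2 introduces *projected inner-product invariance* and shows that it holds generically. Section 3 treats estimation without regularization and identifiability. Section 4 contains the finite-sample and smoothed guarantees. Section 5 considers non-generic noise. All proofs are in the Appendix.

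## 2 Inner-product invariance beyond additive interventions

### 2.1 Arbitrary interventions

Let $\mathcal E$ be a finite set of interventional environments.

**Assumption 1.** For each $e\in\mathcal E$ there are a target set $T_e\subseteq\{1,\dots,p\}$ and a random vector $\delta^e$, with $\delta^e_l=0$ for $l\notin T_e$, such that
$$(\mathrm{Id}-A)Z^e\stackrel{d}{=}\eta+\delta^e .$$

The dependence between $\delta^e$ and $\eta$ is unrestricted. Hence Assumption 1 only says that the non-targeted equations and the joint law of their noise terms are preserved. The targeted equations may be replaced by any functions of observed variables, hidden variables and fresh noise. Independent measurement errors with a common law across environments can be absorbed into $\eta$.

We say that an intervention has *full rank* if the Gram matrix of $\delta^e_{T_e}$ is positive definite. We realize the environments as $Z^e=Z^0+D^e$ with $D^e=B\delta^e$. This coupling is never observed. The combinations left untouched in environment $e$ form the subspace
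$$N_e=\{t\in\mathbb R^d:\ t^\top D^e=0\text{ a.s.}\}.$$
Since $a_l^\top D^e=\delta_l^e$, we have $N_e\supseteq\operatorname{span}\{a_l:l\notin T_e\}$, with equality under full rank. In particular $v(\beta^0)\in N_e$.

### 2.2 Projected inner-product invariance

Define the Gram shift $G_e=\mathbb E[Z^eZ^{e\top}]-\mathbb E[Z^0Z^{0\top}]$. It decomposes as
$$G_e=C_e+C_e^\top+S_e,\qquad C_e=\mathbb E[Z^0D^{e\top}],\qquad S_e=\mathbb E[D^eD^{e\top}].\tag{1}$$
In the additive model $C_e=0$. Then $G_ev(\beta^0)=0$, which is inner-product invariance.

In general only the quadratic form of $G_e$ vanishes on $N_e$. However, $G_e$ maps $N_e$ into $N_e^\perp$, so its null space has dimension at least $d-2|T_e|$. Let $P_e$ be the orthogonal projector onto this null space.

Fix a degree $j\ge2$ and assume finite moments of order $j+1$. Define the linear map
$$H_et=\Big(\mathbb E[h(P_eZ^e)\,t^\top Z^e]-\mathbb E[h(P_eZ^0)\,t^\top Z^0]\Big)_h ,$$
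where $h$ runs over the monomials of degrees $2,\dots,j$. The main case is $j=2$, where we arrange the entries in a matrix:
$$H_et=P_eM_e(t)P_e,\qquad M_e(t)=\mathbb E[Z^eZ^{e\top}\,t^\top Z^e]-\mathbb E[Z^0Z^{0\top}\,t^\top Z^0].$$
Let $R_e$ be the orthogonal projector onto $\ker H_e$. All of $G_e,P_e,H_e,R_e$ are determined by the observed distributions.

**Definition 1.** A vector $t$ satisfies *projected inner-product invariance* in environment $e$ if
$$H_et=0\qquad\text{and}\qquad R_eG_et=0.\tag{2}$$

In place of $C_e=0$, we require that the correlation between shift and state be visible in the data.

**Assumption 2.** For all $e\in\mathcal E$ and $t\in\mathbb R^d$:

(a) $G_et=0$ implies $C_et=0$;

(b) $H_et=0$ implies $C_et=0$.

**Proposition 1.** *Let Assumption 1 hold.*

1. *Under Assumption 2, the solution set of (2) is exactly $N_e$, and $R_eG_eR_e$ is positive semidefinite.*
2. *Under Assumption 2(a) alone, every $t\in N_e$ satisfies $H_et=0$. If $R_eG_eR_e$ is semidefinite, every $t\in N_e$ satisfies (2).*

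Semidefiniteness is a property of the observed distributions. So under part (a), a failure of part (b) cannot produce a false equation unnoticed. Part (a) is mild. It holds for every noise law and any number of targets once the intervention contains some fresh noise.

**Proposition 2.** *Let $\delta^e_{T_e}=\delta'+\sigma\xi$, where $\xi$ is centered, has positive definite covariance and is independent of $(\eta,\delta')$. Then Assumption 2(a) holds in environment $e$ for all but at most $|T_e|$ values of $\sigma^2$.*

### 2.3 Genericity

We regard an intervention as a fixed conditional law of $\delta^e$ given $\eta$, with finite conditional moments of order $j+1$. Let $k_e=|T_e|$. Let $r_e\le k_e$ be the dimension of the span of the functions $x\mapsto\mathbb E[\delta^e_l\mid\eta=x]$, modulo Lebesgue null sets. Centered independent shifts have $r_e=0$. We use the following counting condition:
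$$r_e=0,\ \text{ or there are at least $r_e$ monomials of degrees $2,\dots,j$ in $d-k_e-r_e\ge1$ variables.}\tag{3}$$

Whatever the mechanisms are, (3) holds in each of these cases:

- $j=2$ and $2k_e+\sqrt{2k_e}\le p+1$;
- $j=2$, $p\ge5$ and $k_e\le\lceil p/3\rceil$;
- $j\ge k_e+1$ and $k_e\le p/2$.

**Theorem 1 (Genericity).** *Fix any $A$ and any interventions satisfying Assumption 1.*

1. *Let (3) hold for all $e$. There is a polynomial $\Pi$ in finitely many expectations under the noise density such that $\Pi\ne0$ implies Assumption 2. Moreover, $\Pi\neq0$ at some bounded, compactly supported density $q^*$. Consequently, for every noise density $q$ with the required moments, Assumption 2 holds under $(1-w)q+wq^*$ for all but finitely many $w\in[0,1]$.*
2. *Let (3) hold with $k_e$ in place of $r_e$. Fix any noise density with all moments finite, for example a Gaussian one. Add to each $\delta^e_l$, $l\in T_e$, a polynomial in $\eta$ with terms of degrees $1,\dots,j$. Then Assumption 2 holds for Lebesgue-almost all coefficients.*

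In part 1 only the noise law is generic. The graph may be sparse, and the interventions may be hard, nonlinear or chosen by an adversary.

## 3 Projected causal Dantzig without regularization

### 3.1 The estimator and confidence intervals

Take $j=2$. Suppose we have independent samples of $n$ i.i.d. observations from each environment, and let $\hat G_e$ and $\hat M_e$ be the empirical moment shifts.

Let $\hat P_e$ project onto the eigenvectors of $\hat G_e$ whose eigenvalues are at most $n^{-1/4}$ in absolute value, and put $\hat H_et=\hat P_e\hat M_e(t)\hat P_e$. Let $\hat R_e$ project onto the right singular vectors of $\hat H_e$ with singular values at most $n^{-1/4}$.

**Definition 2.** The *projected causal Dantzig* $\hat\beta$ minimizes
$$\sum_{e\in\mathcal E}\|\hat H_ev(\beta)\|^2+\|\hat R_e\hat G_ev(\beta)\|^2 .$$

This takes two spectral decompositions per environment and one least-squares fit.

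**Proposition 3 (Asymptotic normality).** *Let Assumptions 1 and 2 hold, with finite sixth moments. Suppose $\beta^0$ is the only $\beta$ for which $v(\beta)$ solves (2) for all $e$. Then $\sqrt n(\hat\beta-\beta^0)$ converges in law to a centered Gaussian vector whose covariance can be estimated consistently.*

This gives Wald intervals for every coordinate with positive limiting variance.

### 3.2 Example

Let $U=\pm1$ be a hidden fair sign and let $\nu_1,\nu_2,\nu_3$ be standard Gaussian, all independent. Put
$$X_1=U+\nu_1,\qquad X_2=U+\nu_2,\qquad Y=X_1+U+(1+U)\nu_3,$$
so that $\beta^0=(1,0)$. In environment $e\in\{1,2\}$, the variable $X_e$ is replaced by an independent $\mathcal N(0,2)$ variable. All means are zero, so instrumental variable regression gives no information. The Gram shifts are
$$G_1=-\begin{pmatrix}0&1&1\\1&0&1\\1&1&2\end{pmatrix},\qquad G_2=-\begin{pmatrix}0&1&0\\1&0&2\\0&2&0\end{pmatrix}.$$
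The causal Dantzig on the pooled interventional data converges to $(3/2,1/2)$.

The two null spaces give the combinations $W_1=Y-X_1-X_2$ and $W_2=Y-2X_1$. Neither is the causal residual, but $W_e$ is untouched in environment $e$. The shifts of $\mathbb E[W_e^2Z]$ are $-2(1,0,1)^\top$ and $-2(0,1,0)^\top$. The equations $H_ev(\beta)=0$ therefore give $\beta=(1,0)$.

If $(1+U)\nu_3$ is replaced by $\nu_3$, then $W_e$ is independent of $U$ and Assumption 2(b) fails. In that case $R_eG_eR_e=G_e$ is indefinite, which reveals the failure.

### 3.3 Identifiability and prediction

**Theorem 2.** *Let Assumptions 1 and 2 hold and let the interventions have full rank. Put $T=\bigcup_eT_e$, and consider the linear system (2) for $t=v(\beta)$, $e\in\mathcal E$.*

1. *If $T=\{1,\dots,p\}$, then $\beta^0$ is its only solution. Every model that generates the same distributions and satisfies Assumptions 1 and 2(a) has causal coefficient $\beta^0$.*
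2. *Otherwise, some model with a different causal coefficient generates the same distributions and satisfies Assumptions 1 and 2.*
3. *For every solution $\beta$, the law of $Y-X^\top\beta$ is the same in all environments. This includes new environments with arbitrary interventions on $T$.*

For $C_e=0$ these are the criterion and the predictive guarantee of Rothenhäusler et al. (2019, Theorems 2 and 3). By Theorem 1, both hold generically without additivity. Counting the observational one, four environments suffice with $j=2$ for all $p\ge5$. For even $p$, three suffice with higher moments.

Proposition 1 and Theorem 1 do not use that $Y$ is untargeted. They therefore also yield the whole network.

**Corollary 1.** *Let the graph be acyclic and allow all $d$ variables as targets. Let Assumptions 1 and 2 hold, with interventions of full rank. Suppose that for all $l\ne l'$ some environment targets $l'$ but not $l$. Then $A$ and the target sets can be computed from $(G_e,H_e)_{e\in\mathcal E}$ in polynomially many arithmetic operations.*

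Designs with $O(\log p)$ environments meet this condition together with (3). For each binary digit and each of its two values, take the variables whose index has that digit, and split them into four nearly equal parts.

### 3.4 Interventions on all covariates

With more than $p/2$ targets, the Gram shift can be invertible. For soft linear interventions a different construction removes the limit on the number of targets.

Suppose $\delta^e_{T_e}=\Theta\eta+\xi$, where $\xi$ is Gaussian and independent of $\eta$. Let $B_{T_e}$ consist of the columns of $B$ indexed by $T_e$. Then
$$Z^e=FZ^0+B_{T_e}\xi,\qquad F=\mathrm{Id}+B_{T_e}\Theta(\mathrm{Id}-A).\tag{4}$$
We assume that $F$ is invertible. This covers any new edge weights for which the system remains uniquely solvable, combined with any nonzero rescaling of the targeted noise terms.

**Theorem 3 (Two environments).** *Suppose the pair of third and fourth cumulant tensors of $Z^0$ lies outside a certain proper algebraic set that depends only on $p$. Then, for every intervention (4) with $F$ invertible, $F$ and $N_e$ can be computed from the moments of order at most four in $O(p^6)$ arithmetic operations. In particular, one such intervention of full rank on all covariates determines $\beta^0$.*

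## 4 Projected causal Dantzig with regularization

### 4.1 The estimator

The estimator of Section 3.1 has to determine ranks. This is unreliable when, for instance, an intervention is almost additive. The next estimator needs no spectral gap in $G_e$ or $H_e$.

Take $j=2$ and $\lambda\in(0,1]$. Define $\hat P_e$ and $\hat H_e$ as before, with threshold $\lambda^2$ in place of $n^{-1/4}$. Let $\hat v$ minimize
$$\hat Q(t)=\frac1{|\mathcal E|}\sum_{e\in\mathcal E}\Big(t^\top\hat G_et+\frac1\lambda\|\hat H_et\|^2\Big)$$
over unit vectors, and put $\hat\beta^\lambda=-\hat v_{1:p}/\hat v_d$. This is a $d\times d$ eigenvalue problem.

### 4.2 Finite-sample bound

Assumption 2 is equivalent to the existence of a finite $L\ge1$ with
$$\|C_et\|\le L\min\big(\|G_et\|,\|H_et\|\big)\qquad\text{for all }t\text{ and }e.\tag{5}$$
Additive interventions have $L=1$. Let $\rho$ be the second smallest eigenvalue of $\bar S=|\mathcal E|^{-1}\sum_eS_e$. It measures the strength of the interventions and is positive in the case of Theorem 2(1).

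**Theorem 4.** *Let Assumption 1 and (5) hold. Scale the variables so that $\mathbb E\|Z\|^6\le1$ in every environment. Let $\gamma\in(0,1)$, $n\ge4|\mathcal E|/\gamma$ and $\lambda=(4|\mathcal E|/(\gamma n))^{1/6}$. With probability at least $1-\gamma$,*
$$\hat v^\top\bar S\hat v\le49\,dL^2\lambda .$$
*On the same event, if $\rho>0$,*
$$\|\hat\beta^\lambda-\beta^0\|\le40\,(1+\|\beta^0\|^2)\,L\sqrt{d\lambda/\rho},$$
*provided the right-hand side is at most one.*

The first bound does not require identifiability. It says that the interventions hardly move $\hat v^\top Z$. The rate is much slower than in Proposition 3, but it is uniform.

### 4.3 Behavior of the constant $L$

Genericity makes $L$ finite. We now show that a small random perturbation of the noise law makes it polynomial.

Fix the interventions and a base law $q_0$ for $Z^0$, with expectation $\mathbb E_0$. Suppose that $\|Z\|\le1$ almost surely in every environment. Let $\mathcal D_e\subset L^2(q_0)$ be the space of functions $z\mapsto\mathbb E[t^\top D^e\mid Z^0=z]$. For $K\ge1$, call the model *$K$-regular* if, for all $e$, all $f\in\mathcal D_e$ with $\mathbb E_0f^2=1$ and all symmetric $W$ with $\|W\|=1$,
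$$|f|\le K\ \text{ a.s.}\qquad\text{and}\qquad\mathbb E_0\big[(Z^{0\top}WZ^0)^2f^2\big]\ge K^{-2}.$$

Regularity is an anti-concentration condition and does not imply Assumption 2. For example, let $\mathbb E[\delta^e\mid\eta]$ be affine, as it is for hard and soft linear interventions. Let $\eta$ be any bounded vector plus independent noise that is uniform on $[-b,b]^d$. Then $K$ is polynomial in $1/(b\,\sigma_{\min}(B))$. Indeed, $|f|$ is controlled by the smallest eigenvalue of $\mathrm{Cov}(Z^0)$. The second bound follows by conditioning on the first summand and using that $\mathbb P(|h|\le x(\mathbb Eh^2)^{1/2})\le c\sqrt x$ for quadratic polynomials $h$ under log-concave laws (Carbery and Wright, 2001).

Let $\varphi_1,\dots,\varphi_J$ be any dictionary of functions bounded by $K$. We require that it contain the products $z_af$ and $z_az_bf$, $a\le b$, where $f$ runs through an orthonormal basis of each $\mathcal D_e$. For affine interventions these products are polynomials of degree at most three. With independent standard Gaussian $g_i$, perturb the base law to
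$$q\ \propto\ \Big(1+\sigma\sum_{i=1}^Jg_i\varphi_i\Big)\,q_0 .$$

**Theorem 5 (Smoothed analysis).** *Let the model satisfy Assumption 1 and be $K$-regular, with $|T_e|\le p/5$ for all $e$. Let $\gamma\in(0,1)$ and $0<\sigma\le\gamma/(2KJ)$. With probability at least $1-3|\mathcal E|\gamma$, $q$ is a probability law with $q_0/3\le q\le3q_0$, and (5) holds under $q$ with*
$$L=\frac{243K^4}{\gamma\sigma^2}.$$

The perturbation lowers $\rho$ by at most a factor of three. Theorems 4 and 5 therefore combine as follows.

**Corollary 2.** *In the setting of Theorem 5, suppose $\rho>0$ under $q_0$. Then $\|\hat\beta^\lambda-\beta^0\|\le\epsilon$ with probability at least $1-(3|\mathcal E|+1)\gamma$, using a sample size and running time polynomial in $p$, $|\mathcal E|$, $K$, $\|\beta^0\|$, $1/\sigma$, $1/\rho$, $1/\gamma$ and $1/\epsilon$.*

## 5 Non-generic noise

Assumption 2(b) cannot simply be omitted.

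**Proposition 4.** *Consider centered Gaussian acyclic models that satisfy Assumptions 1 and 2(a). Let every covariate be targeted, with at most four targets per environment.*

1. *There are such models in which $2^p$ different causal coefficients generate the same distributions.*
2. *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm recovers $\beta^0$ from the exact covariance matrices with coordinatewise error below $1/2$. This holds even under the promise that $\beta^0$ is identifiable.*

For Gaussian noise and linear interventions, genericity of the interventions is enough if every covariate is targeted twice.

**Proposition 5.** *Fix any noise law. Let $|T_e|\le d/4$ and $\delta^e_{T_e}=\Theta_e\eta+\xi^e$, with $\xi^e$ centered and independent of $\eta$. For almost all $(\Theta_e)$ and all $e\ne e'$,*
$$\operatorname{range}G_e\cap\operatorname{range}G_{e'}=\operatorname{range}B_{T_e\cap T_{e'}} .$$
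*If every covariate is targeted at least twice, then $\beta^0$ is the only $\beta$ for which $v(\beta)$ is orthogonal to all these intersections.*

## 6 Discussion

Arbitrary interventions, unrestricted confounding, a bounded number of environments and polynomial running time are compatible. Hard instances exist, but for interventions on at most a fifth of the covariates they do not survive a small random perturbation of a regular noise law. The criterion for identifiability is the same as in the additive model.

The results have limits. The non-targeted equations are linear, and the sample size has to exceed the dimension. The exponents in Corollary 2 are large, and we have not studied practical performance. Near noise laws that violate Assumption 2(b), the constructed instruments are weak. Finally, we do not know whether arbitrary mechanisms on more than half of the covariates can be handled in polynomial time.

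## Appendix

We drop the index $e$ when a single environment is considered. By (1),
$$s^\top Gt=\mathbb E[(s^\top Z^0)(t^\top D)]\qquad\text{for }s\in N,\ t\in\mathbb R^d.\tag{6}$$

### A.1 Proofs for Section 2

**Proof of Proposition 1.** Let Assumption 2(a) hold and let $Gt=0$. Then $Ct=0$, so (1) gives $\mathbb E(t^\top D)^2=t^\top Gt=0$. Thus $\ker G\subseteq N$ and $PZ^e=PZ^0$ almost surely. It follows that
$$Ht=\big(\mathbb E[h(PZ^0)\,t^\top D]\big)_h,\tag{7}$$
so $N\subseteq\ker H$. For $t\in N$ we then have $Rt=t$ and $t^\top RGRt=0$. If $RGR$ is semidefinite, this forces $RGt=0$. This proves part 2.

Under Assumption 2(b) we also have $CR=0$. Hence $RGR=RSR$ is positive semidefinite, and every $t\in N$ solves (2). Conversely, a solution of (2) satisfies $Rt=t$ and $t^\top St=t^\top RGt=0$, so it lies in $N$. ∎

**Proof of Proposition 2.** In blocks indexed by $T$ and its complement,
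$$(\mathrm{Id}-A)G(\mathrm{Id}-A)^\top=\begin{pmatrix}G_{11}+\sigma^2\mathrm{Cov}(\xi)&G_{21}^\top\\G_{21}&0\end{pmatrix},$$
where $G_{11}$ and $G_{21}$ do not depend on $\sigma$. Let $(w_1,w_2)$ be a null vector. Then $w_1\in\ker G_{21}$, and $(G_{11}+\sigma^2\mathrm{Cov}(\xi))w_1=-G_{21}^\top w_2$ is orthogonal to $\ker G_{21}$.

The form $G_{11}+\sigma^2\mathrm{Cov}(\xi)$ is degenerate on $\ker G_{21}$ for at most $|T|$ values of $\sigma^2$. For all other values $w_1=0$. Thus $\ker G\subseteq\operatorname{span}\{a_l:l\notin T\}\subseteq N\subseteq\ker C$. ∎

**Proof of Theorem 1.** Fix an environment. If $r=0$ then $C=0$, so assume $r\ge1$. Let $f=(f_1,\dots,f_r)^\top$ be a basis of the span of the functions $\mathbb E[\delta_l\mid\eta=\cdot\,]$. For each $t$ there is $c_t\in\mathbb R^r$ with $\mathbb E[t^\top D\mid\eta]=c_t^\top f(\eta)$. Note that $c_t=0$ implies $Ct=0$.

*Step 1: the polynomial.* Let $\Phi(x)$ list the products of the $f_l(x)$ with the monomials in $x$ of degrees $1,\dots,j$, and put $\theta=\mathbb E\Phi(\eta)$. Let $m=d-k$ and let $\omega(x)\in\mathbb R^m$ consist of the non-targeted coordinates of $x$. Split $\omega$ into its first $r$ coordinates $\omega_1$ and the remaining ones $\omega_2$. Put $\Gamma_i=\mathbb E[\omega_if^\top]$ and
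$$\zeta=\det(\Gamma_1)\,\omega_2-\Gamma_2\operatorname{adj}(\Gamma_1)\,\omega_1\in\mathbb R^{m-r}.$$
Then $\mathbb E[\zeta f^\top]=0$, identically in $\theta$. By (3) we can fix distinct monomials $h_1,\dots,h_r$ of degrees $2,\dots,j$ in $m-r$ variables. Define
$$\Pi_e(\theta)=\det\Gamma_1\cdot\det\big(\mathbb E[h_a(\zeta)f_l]\big)_{a,l\le r}.$$
This is a homogeneous polynomial in $\theta$.

*Step 2: $\Pi_e\ne0$ implies Assumption 2.* Let $Gt=0$. Applying (6) with $s=a_l$, $l\notin T$, gives $\Gamma_1c_t=0$. Hence $c_t=0$, which is part (a).

Each coordinate of $\zeta(\eta)$ equals $s^\top Z^0$ for some $s\in N$. By (6) and $\mathbb E[\zeta f^\top]=0$, this $s$ lies in $\ker G$. So $\zeta(\eta)$ is a linear function of $PZ^0$. If $Ht=0$, then (7) gives $\mathbb E[h_a(\zeta)f^\top]c_t=0$ for all $a$. Hence $c_t=0$, which is part (b).

*Step 3: $\Pi_e$ is nonzero at some density.* Let $\mathcal Q$ be the convex class of bounded densities that vanish outside a bounded set on which all $\mathbb E[\|\delta^{e'}\|^{j+1}\mid\eta]$, $e'\in\mathcal E$, are bounded. Let $\mathcal V$ be the linear span of $\{\theta(q):q\in\mathcal Q\}$. The convex cone generated by these vectors has non-empty interior in $\mathcal V$. By homogeneity it is therefore enough to find a point of $\mathcal V$ where $\Pi_e\ne0$.

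A linear functional that vanishes on $\mathcal V$ annihilates $\Phi(x)$ for almost all $x$. Hence $\Phi(x)\in\mathcal V$ for almost all $x$. We evaluate $\Pi_e$ at
$$\theta_\epsilon=\sum_{b=1}^r\Phi(x_b)+\epsilon\sum_{b=1}^r\Phi(y_b),$$
and write $\zeta_\epsilon$ for the corresponding linear map $\zeta$.

The $f_l$ are linearly independent modulo null sets. By induction on $r$ and cofactor expansion, the matrix $(f_l(x_b))$ is invertible on a set of tuples of positive measure. The matrix $(\omega_1(x_b))_b$ is invertible almost everywhere. Choose the $x_b$ with both properties and with $\Phi(x_b)\in\mathcal V$. At $\epsilon=0$ the matrix $\Gamma_1$ is then invertible, so $\zeta_0$ is surjective. Moreover $\sum_b\zeta_0(x_b)f(x_b)^\top=0$, which gives $\zeta_0(x_b)=0$ for all $b$.

The polynomials $h_a\circ\zeta_0$ are linearly independent. So we can choose the $y_b$ with $\Phi(y_b)\in\mathcal V$ such that $(h_a(\zeta_0(y_b)))$ and $(f_l(y_b))$ are both invertible. Since $\zeta_\epsilon(x_b)=O(\epsilon)$ and each $h_a$ has degree at least two, the second matrix in $\Pi_e(\theta_\epsilon)$ has entries
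$$\epsilon\sum_bh_a(\zeta_0(y_b))f_l(y_b)+O(\epsilon^2).$$
It is invertible for small $\epsilon\ne0$. Hence $\Pi_e\ne0$ at some $q_e^*\in\mathcal Q$.

*Step 4: conclusion.* Put $\Pi=\prod_e\Pi_e$, over the environments with $r_e\ge1$. On mixtures of the $q_e^*$, each factor is a nonzero polynomial in the weights. So $\Pi\ne0$ at some mixture $q^*$. Along $(1-w)q+wq^*$, $\Pi$ is a polynomial in $w$ that is nonzero at $w=1$. This proves part 1.

For part 2, take $r=k$ and $f=\mathbb E[\delta_T\mid\eta=\cdot\,]$. Step 2 is unchanged. The formal polynomial $\Pi_e$ does not depend on $f$, and it is nonzero by Step 3 applied to any linearly independent functions. The Gram matrix of the monomials in $\eta$ is invertible, so $\theta$ is an invertible affine function of the added coefficients. Thus $\Pi_e\ne0$ for almost all of them. ∎

### A.2 Proofs for Section 3

**Proof of Proposition 3.** The empirical moments have errors $O_P(n^{-1/2})$. With probability tending to one, $\hat P_e$ is therefore the spectral projector for the $\dim\ker G_e$ eigenvalues of $\hat G_e$ closest to zero. The projector for an isolated group of eigenvalues is a smooth function of the matrix. Hence $\hat H_e$ is a smooth function of the moments, and $\hat H_e-H_e=O_P(n^{-1/2})$. The same argument applies to $\hat R_e$.

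By Proposition 1 and uniqueness, the population least-squares problem has full column rank and solution $\beta^0$. So with probability tending to one, $\hat\beta$ equals a fixed smooth function of the empirical moments whose population value is $\beta^0$. The central limit theorem and the delta method give the limit law. Plugging in the empirical moments and their sample covariance estimates the limiting covariance consistently. ∎

**Proof of Theorem 2.** By Proposition 1, $\beta$ is a solution if and only if
$$v(\beta)\in\bigcap_eN_e=\operatorname{span}\{a_l:l\notin T\}.$$
Then $Y-X^\top\beta$ is a fixed combination of non-targeted noise terms, which gives part 3.

If $T=\{1,\dots,p\}$, the span is the line through $v(\beta^0)$. The matrices $R_eG_eR_e$ are semidefinite and depend only on the distributions. Proposition 1(2), applied to a competing model, shows that its coefficient solves the same system. This proves part 1.

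For part 2, take $l\le p$ with $l\notin T$. Choose nonzero $c,c'$ such that $\tilde a=ca_d+c'a_l$ has last coordinate one. Replace the last row of $\mathrm{Id}-A$ by $\tilde a^\top$ to obtain an invertible matrix $\mathrm{Id}-\tilde A$, and put $\tilde\eta=(\mathrm{Id}-\tilde A)Z^0$. Since $\tilde a^\top D^e=0$, we have $(\mathrm{Id}-\tilde A)Z^e=\tilde\eta+\delta^e$. The pairs $(Z^0,D^e)$ are unchanged, so both assumptions hold. Finally $\tilde a\ne a_d$. ∎

**Proof of Corollary 1.** Proposition 1 yields $N_e=\operatorname{span}\{a_l:l\notin T_e\}$. Suppose that some rows, but not all, have been found up to scale. Start from $V=\mathbb R^d$. For each $e$ in turn, replace $V$ by $V\cap N_e$, unless this intersection lies in the span of the rows already found.

The final $V$ is spanned by rows and contains a new row $a_l$. Every $N_e$ with $l\notin T_e$ contains $a_l$ and was therefore used. By the design condition, $V$ is the line through $a_l$.

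After $d$ rounds all rows are known up to scale and order. The matrix $\mathrm{Id}-A$ is triangular after relabeling, so exactly one ordering has a nowhere-zero diagonal, as in Shimizu et al. (2006). Bipartite matching finds it, and the unit diagonal fixes the scales. Finally $T_e=\{l:a_l\notin N_e\}$. ∎

**Proof of Theorem 3.** View the third cumulant as a linear map $t\mapsto\kappa_3(t)$ into symmetric matrices. View the fourth as a linear map $\kappa_4$ on symmetric matrices. Where the inverses exist, define matrices $\Omega,\Omega'$ and a vector $x$ by
$$s^\top\Omega t=\operatorname{tr}\big(\kappa_3(s)\,\kappa_4^{-1}(\kappa_3(t))\big),\qquad s^\top\Omega't=\operatorname{tr}\big(\kappa_3(s)\Omega^{-1}\kappa_3(t)\Omega^{-1}\big),$$
$$t^\top x=\operatorname{tr}\big(\kappa_3(t)\Omega^{-1}\big).$$
Put $\Lambda=\Omega'\Omega^{-1}$ and $\Psi=(x,\Lambda x,\dots,\Lambda^px)$.

Independent Gaussian noise does not affect these cumulants. So (4) gives $\kappa_3^e(t)=F\kappa_3^0(F^\top t)F^\top$ and $\kappa_4^e(W)=F\kappa_4^0(F^\top WF)F^\top$. Substituting,
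$$\Omega^e=F\Omega^0F^\top,\qquad\Lambda^e=F\Lambda^0F^{-1},\qquad x^e=Fx^0,\qquad\Psi^e=F\Psi^0 .$$
Hence $F=\Psi^e(\Psi^0)^{-1}$ whenever $\Psi^0$ is defined and invertible.

All steps are rational in $(\kappa_3,\kappa_4)$, so it suffices to exhibit one pair of symmetric tensors for which they succeed. Let $\kappa_3(t)=\operatorname{diag}(c_lt_l)$ with distinct $c_l>0$. Let $\kappa_4$ have entries $1$ at $(l,l,l,l)$, entries $\epsilon$ at the permutations of $(l,l,l',l')$ for $l\ne l'$, and zeros elsewhere. It multiplies off-diagonal entries by $2\epsilon$. It preserves the diagonal matrices and tends to the identity on them. So it is invertible for small $\epsilon\ne0$, and as $\epsilon\to0$,
$$\Omega\to\operatorname{diag}(c_l^2),\qquad\Lambda\to\operatorname{diag}(c_l^{-4}),\qquad x\to(c_l^{-1})_l .$$
The limit of $\Psi$ is a row-scaled Vandermonde matrix and is invertible.

Given $F$, the mean and covariance of $B_T\xi$ are $\mathbb EZ^e-F\,\mathbb EZ^0$ and $\mathrm{Cov}(Z^e)-F\,\mathrm{Cov}(Z^0)F^\top$. By independence, $t\in N$ if and only if $F^\top t=t$ and $t$ annihilates this mean and covariance. The most expensive step is the inversion of $\kappa_4$, which takes $O(p^6)$ operations. ∎

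### A.3 Proofs for Section 4

**Proof of Theorem 4.** The moment condition gives
$$\sum_e\mathbb E\big(\|\hat G_e-G_e\|^2+\|\hat M_e-M_e\|^2\big)\le4|\mathcal E|/n=\gamma\lambda^6 .$$
By Markov's inequality, all these errors are at most $\lambda^3$ with probability at least $1-\gamma$. We work on this event and fix an environment. In the expectations below, $\hat P$ is held fixed.

*Upper bound at the truth.* Let $u=v(\beta^0)/\|v(\beta^0)\|$. A unit vector $s$ in the range of $\hat P$ satisfies $\|Gs\|\le2\lambda^2$. By (1) and (5),
$$s^\top Ss\le(1+2L)\|Gs\|\le6L\lambda^2 .$$
Hence $\mathbb E\|\hat PD\|^2\le6dL\lambda^2$. Since $u^\top Z^e=u^\top Z^0$, the Cauchy–Schwarz inequality gives
$$\|\hat PM(u)\hat P\|\le\mathbb E\big[\|Z^0\|\,(\|Z^0\|+\|Z^e\|)\,\|\hat PD\|\big]\le2\sqrt{6dL}\,\lambda .$$
Thus $\|\hat Hu\|\le6\sqrt{dL}\,\lambda$. As $u^\top Gu=0$, we obtain $\hat Q(u)\le\lambda^3+36dL\lambda\le37dL\lambda$.

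*Lower bound everywhere.* For a unit vector $s\in\ker G$, we have $\lambda^2\|(\mathrm{Id}-\hat P)s\|\le\|\hat Gs\|\le\lambda^3$. So $\|\hat PP-P\|_{\rm op}\le\lambda$. Let $t$ be a unit vector. Since $\|M(t)\|\le2$,
$$\|\hat Ht\|\ge\|P\hat PM(t)\hat PP\|-\lambda^3\ge\|Ht\|-5\lambda .$$
By (1) and (5),
$$t^\top\hat Gt\ge t^\top St-2L\|Ht\|-\lambda^3\ge t^\top St-2L\|\hat Ht\|-11L\lambda .$$
Now $x^2/\lambda-2Lx\ge-L^2\lambda$ for all $x$. Averaging over the environments gives $\hat Q(t)\ge t^\top\bar St-12L^2\lambda$.

The first claim follows from $\hat Q(\hat v)\le\hat Q(u)$. Since $\bar Su=0$, it implies that for a suitable sign of $\hat v$,
$$\|\hat v-u\|\le\alpha:=10L\sqrt{d\lambda/\rho}.$$
Put $b=\|v(\beta^0)\|=1/u_d$. If $4b^2\alpha\le1$, then $\hat v_d\ge1/(2b)$ and
$$\|\hat v/\hat v_d-u/u_d\|\le2b\alpha+2b^2\alpha\le4b^2\alpha .$$
This is the second claim. ∎

**Proof of Theorem 5.** Let $\mathcal A$ be the event $\sigma K\sum_i|g_i|\le1/2$. By Markov's inequality, $\mathbb P(\mathcal A^c)\le\gamma$. On $\mathcal A$, the weight $1+\sigma\sum_ig_i\varphi_i$ and its mean lie in $[1/2,3/2]$, so $q_0/3\le q\le3q_0$. Define the Gaussian linear functional
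$$\mu(\varphi)=\mathbb E_0\varphi+\sigma\sum_ig_i\,\mathbb E_0[\varphi\varphi_i].$$
On $\mathcal A$ we have $\mathbb E_q\varphi=\mu(\varphi)/\mu(1)$. Fix an environment and put $r=\dim\mathcal D$. If $r=0$ then $C=0$, so assume $r\ge1$.

*Step 1: variances.* Let $f\in\mathcal D$ have norm one. Let $h$ be a linear or quadratic form whose coefficient vector or symmetric matrix has norm one. Then $\mathbb E_0(hf)^2\ge K^{-2}$. For linear forms this follows from $|s^\top z|\ge(s^\top z)^2$ on the unit ball.

We can write $hf=\sum_ic_i\varphi_i$ with $\|c\|^2\le2$. Since $\mathbb E_0(hf)^2=\sum_ic_i\mathbb E_0[hf\varphi_i]$, the Cauchy–Schwarz inequality gives
$$\operatorname{Var}\mu(hf)=\sigma^2\sum_i(\mathbb E_0[hf\varphi_i])^2\ge\tau^2:=\frac{\sigma^2}{2K^4}.\tag{8}$$

*Step 2: a net argument.* Let $\Gamma$ be a random linear map from $\mathcal D$ to a Euclidean space, with $\|\Gamma\|_{\rm op}\le3/2$ on $\mathcal A$. Suppose that
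$$\mathbb P(\|\Gamma f\|\le y)\le(y/\tau)^{2r}\qquad\text{for every unit }f\text{ and all }y>0.\tag{9}$$
Put $x=\gamma\tau^2/27$. The unit sphere of $\mathcal D$ has an $x$-net with at most $(3/x)^r$ points. On $\mathcal A\cap\{\sigma_{\min}(\Gamma)\le x\}$, some point of the net has $\|\Gamma f\|\le3x$. This event therefore has probability at most
$$(3/x)^r(3x/\tau)^{2r}=\gamma^r\le\gamma .$$
Condition (9) holds whenever $\Gamma f$ is Gaussian, possibly after conditioning, with at least $2r$ covariance eigenvalues of size at least $\tau^2$. The mean is irrelevant.

*Step 3: linear forms.* Let $N^0=\operatorname{span}\{a_l:l\notin T\}$. Its dimension is $m=d-k\ge4r+1$. For an orthonormal basis $(s_i)$ of $N^0$, put $\Gamma^{(1)}f=(\mu((s_i^\top z)f))_i$. By (8), this vector has covariance at least $\tau^2\mathrm{Id}_m$. On $\mathcal A$ its norm is at most $\frac32\mathbb E_0|f|$. So Step 2 applies to $\Gamma^{(1)}$.

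*Step 4: quadratic forms.* Let
$$V=\{s\in N^0:\ \mu((s^\top z)f)=0\text{ for all }f\in\mathcal D\}.$$
This space is determined by $\Gamma^{(1)}$ and has dimension at least $m-r$. With $P_V$ its projector, put $\Gamma^{(2)}f=P_V\,\mu(zz^\top f)\,P_V$. Again $\|\Gamma^{(2)}\|_{\rm op}\le3/2$ on $\mathcal A$.

By (8), $\mu(zz^\top f)$ has covariance at least $\tau^2\mathrm{Id}$ on the symmetric matrices. Conditioning on the $mr$ jointly Gaussian entries of $\Gamma^{(1)}$ fixes $V$ and lowers this covariance by a matrix of rank at most $mr$. So the conditional covariance of $\Gamma^{(2)}f$ has at least
$$\tfrac12(m-r)(m-r+1)-mr$$
eigenvalues of size at least $\tau^2$. This count increases in $m$ for $m\ge2r$. At $m=4r+1$ it equals $(r^2+7r+2)/2\ge2r$. So Step 2 applies to $\Gamma^{(2)}$.

*Step 5: conclusion.* With probability at least $1-3\gamma$, the event $\mathcal A$ occurs and both maps have smallest singular value above $x$. Fix $t$ and put $f=\mathbb E[t^\top D\mid Z^0=\cdot\,]$, with norm $\|f\|$ in $L^2(q_0)$.

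Under $q$ we have $\|Ct\|\le3\|f\|$. By (6), $\|Gt\|\ge\frac23\|\Gamma^{(1)}f\|\ge\frac23x\|f\|$. In particular Assumption 2(a) holds, and so does (7). By (6) again, $V\subseteq\ker G$. Hence $\|Ht\|\ge\frac23\|\Gamma^{(2)}f\|\ge\frac23x\|f\|$.

This is (5) with $L=9/(2x)=243K^4/(\gamma\sigma^2)$. A union bound over the environments completes the proof. ∎

### A.4 Proofs for Section 5

**Proof of Proposition 4.** Let $u_1,\dots,u_d$ be the coordinate vectors and let $Z^0\sim\mathcal N(0,\mathrm{Id})$. For $l\le p$, let environment $l$ have law $\mathcal N(0,\mathrm{Id}+G_l)$, where
$$G_l=u_l(u_l+u_d)^\top+(u_l+u_d)u_l^\top .$$
The nonzero eigenvalues of $G_l$ are $1\pm\sqrt2$, so this covariance is positive definite.

Take any $\beta\in\{0,1\}^p$. Consider the model $X=\eta_{1:p}$, $Y=X^\top\beta+\eta_d$, with $\eta=(\mathrm{Id}-A)Z^0$. The $l$-th column of $B$ is $b_l=u_l+\beta_lu_d$. The quadratic form of $G_l$ vanishes on $b_l^\perp$, which is spanned by the rows $a_i$, $i\ne l$. So the joint law of the non-targeted noise terms is preserved, and Assumption 1 holds with target $l$. Since $\ker G_l\subseteq b_l^\perp$, Assumption 2(a) holds too. This proves part 1.

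For part 2, encode a Boolean formula by linear equations in binary variables. Use $x+y=2c+s$ for an AND gate with output $c$ and auxiliary variable $s$. Use $x+x'=1$ for a negation, and set the output to one. The solutions correspond one-to-one to the satisfying assignments.

For each equation $w^\top\beta=w_0$, add a centered Gaussian environment with Gram shift $\bar w\bar w^\top$, where $\bar w=(w^\top,w_0)^\top$. If $\beta$ solves the equation, this environment is produced by the additive intervention $\delta_{1:p}=\xi w$, with $\xi$ independent and standard Gaussian. It has at most four targets.

All covariance matrices can be written down from the formula alone. Any compatible coefficient satisfies $v(\beta)^\top G_ev(\beta)=0$ for all $e$. So it is binary and solves every equation. If the formula has exactly one satisfying assignment, then $\beta^0$ is identifiable, and rounding the estimate finds that assignment. A randomized polynomial-time algorithm for this task implies $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani, 1986). ∎

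**Proof of Proposition 5.** Put $W_e=B\,\mathbb E[\eta\eta^\top]\Theta_e^\top$. This is an invertible linear function of $\Theta_e$. By (1),
$$G_e=(B_{T_e},W_e)\begin{pmatrix}\mathbb E[\delta^e_{T_e}\delta^{e\top}_{T_e}]&\mathrm{Id}\\ \mathrm{Id}&0\end{pmatrix}(B_{T_e},W_e)^\top ,$$
and the middle matrix is invertible. The matrix $(B_{T_e\cup T_{e'}},W_e,W_{e'})$ has at most $d$ columns. They are linearly independent for almost all $(\Theta_e,\Theta_{e'})$. Then $G_e$ has the same range as $(B_{T_e},W_e)$, and the formula for the intersection follows.

If every covariate is targeted twice, the intersections together span the same space as the first $p$ columns of $B$. Its orthogonal complement is the line through $a_d=v(\beta^0)$. ∎
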